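# Best Online Algorithms under Relative Worst Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Relative worst order analysis orders online algorithms only partially, and even two standard randomized list accessing algorithms are incomparable. We show that for randomized algorithms against an oblivious adversary, the order nevertheless has a top element. Every task system with finitely many states and possible requests has one online algorithm that is at least as good as all others, and this algorithm also has the optimal competitive ratio.

We then compare the best online algorithm with the optimal *offline* algorithm. For paging, the relative worst order ratio is exactly one, whatever the number of pages. We give a polynomial time randomized online algorithm with expected cost at most $W+O(k^2\sqrt W+k^4)$, where $k$ is the cache size and $W$ is the optimal offline cost of the worst ordering of the input. The square root is necessary for every fixed $k\ge2$. The ratio is also one for list accessing. For the $k$-server problem on any finite metric space it is at most 8, and it is not always one.

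## 1 Introduction

List accessing, paging, and the $k$-server problem are the standard test cases for performance measures for online algorithms [6,23]. Relative worst order analysis [9,10] compares two algorithms multiset by multiset, giving each the ordering of the requests that is worst for it. Definitions can be found in Sections 2 and 3.

Our point of departure is the study of list accessing by Ehmsen, Kohrt, and Larsen [17]. They adapt list factoring to this measure and use it to show that Move-To-Front, Time-Stamp, and Frequency-Count are equivalent. For randomized algorithms, their result is negative: BIT and Randomized-Move-To-Front are incomparable, since each wins on some multisets. One might conclude that an algorithm must pay for doing well on some multisets by doing badly on others, so that the measure cannot name a best algorithm.

We show that, asymptotically, randomized algorithms face no such trade-off. Throughout, the adversary is oblivious. As usual, a ratio of $c$ allows a factor $c+\varepsilon$ together with an additive constant that depends on $\varepsilon$ and the problem, but not on the request sequence. Our results are the following.

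- Every finite task system has a randomized online algorithm that is at least as good as every online algorithm, including those that are told the multiset in advance. It also has the optimal randomized competitive ratio (Theorem 1). This is an existence result with no claim of efficiency.
- For paging, even with infinitely many pages, an explicit randomized online algorithm is as good as the optimal offline algorithm (Theorem 3). For fixed $k\geq2$, its lower order term has the optimal growth rate (Theorem 4).
- For list accessing, the best online algorithm is also as good as the optimal offline algorithm (Theorem 2).
- For the $k$-server problem on any finite metric space, the best online algorithm is within a factor 8 of the optimal offline algorithm (Theorem 5). The factor is at least $6/5$ on some metric space, and no constant suffices for all task systems (Theorem 6).

The survey [11] asks for a paging algorithm that is better than both RLRU [10] and LRU-2 [8]. Theorem 3 provides a randomized one, and shows that no algorithm can improve on it in this measure, with any amount of look-ahead. For comparison, the optimal randomized competitive ratio is the harmonic number $H_k$ for paging [18,20]. For the $k$-server problem it is $\Omega(\log^2k)$ on some finite metric spaces [13], and a matching upper bound appears in the preprint [21].

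List factoring as developed in [17] applies to list algorithms that have two projection properties. Our general tool, which we call request pricing, applies to all finite task systems. Each possible request is given a price such that some algorithm's cost is always covered by the total price of its input. We prove that the cheapest such pricing of a multiset determines the best possible cost on its worst ordering.

The closest earlier optimality result is due to Boyar, Irani, and Larsen [12], who show that Lazy Double Coverage is optimal for two servers on three collinear points. Optimality there means that the algorithm cannot be strictly improved; the greedy algorithm still wins on some multisets. Our stronger requirement is an online version, with factor $1+\varepsilon$, of the order-oblivious instance optimality of Afshani, Barbay, and Chan [1]. For the coarser max/max ratio, Ben-David and Borodin [2] give a deterministic server algorithm with ratio at most $2k$ on bounded metric spaces.

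We use several ideas from online learning. The minimax arguments are in the spirit of Blackwell [3], we combine algorithms as Blum and Burch do [4], and our paging algorithm uses the lazy leader of Kalai and Vempala [19]. Algorithms that are competitive and also approach the best *static* solution are given by Blum, Chawla, and Kalai [5] for lists, and by Daniely and Mansour [16] for metrical task systems and paging. Static solutions turn out to suffice for lists. For paging, the best static cache in the sense of [16] can be a factor two away from the bound that we reach.

## 2 Task Systems

A *task system* consists of a set $S$ of states, an initial state, a set $R$ of requests, and a cost function $S\times R\times S\to[0,C]$, where $C>0$ is a constant. When an algorithm in state $s$ receives the request $r$, it chooses any state $s'$, moves there, and pays the cost of $(s,r,s')$. The system is *finite* if $S$ and $R$ are finite.

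For a concrete problem, the cost of $(s,r,s')$ is the least cost of starting in $s$, serving $r$, and ending in $s'$. In this way, metrical task systems [7] with finitely many states and tasks are finite task systems. We consider three problems in particular.

*List accessing:* The state is an ordering of $\ell$ items. Accessing the item in position $j$ costs $j$. The accessed item may then be moved forward for free, and any other transposition of neighbors costs one.

*Paging:* The state is a cache of at most $k$ pages, initially empty. A page must be in the cache when a request to it is served, and loading a page costs one. The set of pages may be countably infinite. We allow pages to be loaded before they are requested. Such loads can be postponed without increasing the cost [6], so our upper bounds also hold for demand paging.

*The $k$-server problem:* The state is a placement of $k$ servers in a finite metric space $(X,d)$. A request is a point, which a server must visit. The cost is the distance traveled.

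We write $\mathrm A(I)$ for the expected cost of the algorithm A on the sequence $I$, and OPT for an optimal offline algorithm. The *competitive ratio* of A is the infimum of all $c$ for which $\mathrm A(I)-c\,\mathrm{OPT}(I)$ is bounded from above.

## 3 Relative Worst Order Analysis

Let $\mathrm A_W(I)=\max_\sigma\mathrm A(\sigma(I))$, where $\sigma(I)$ ranges over the orderings of $I$. As in [17], the maximum is taken outside the expectation. For two algorithms, let

$$c_u(\mathrm A,\mathrm B)=\inf\{c\mid\exists b\,\forall I:\ \mathrm A_W(I)\le c\,\mathrm B_W(I)+b\},$$
$$c_l(\mathrm A,\mathrm B)=\sup\{c\mid\exists b\,\forall I:\ \mathrm A_W(I)\ge c\,\mathrm B_W(I)-b\}.$$

The *relative worst order ratio* $\mathrm{WR}_{\mathrm A,\mathrm B}$ is $c_u(\mathrm A,\mathrm B)$ if $c_l(\mathrm A,\mathrm B)\ge1$, and it is $c_l(\mathrm A,\mathrm B)$ if $c_u(\mathrm A,\mathrm B)\le1$. Otherwise, the algorithms are incomparable.

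We say that A is *at least as good as* B if $c_u(\mathrm A,\mathrm B)\le1$. An online algorithm is *best* if it is at least as good as every deterministic or randomized online algorithm. Since $\mathrm A_W(I)\ge\mathrm{OPT}_W(I)$, every algorithm is comparable to OPT.

The *profile* $x(I)$ of $I$ is the vector that counts the occurrences of each request. The value $\mathrm A_W(I)$ depends only on $x=x(I)$, so we also write $\mathrm A_W(x)$. For a vector $y$, we let $y^+$ denote its positive part and $\|y\|$ its $\ell_1$-norm.

## 4 Request Pricing

In this section, the task system is finite unless otherwise stated. We treat online and offline algorithms together. Fix one of these two classes, with randomization allowed.

A vector $\lambda\in[0,C]^R$ of prices is *feasible* if some algorithm A in the class satisfies

$$\mathrm A(I)\le\lambda\cdot x(I)+C\qquad\text{for all }I.$$

Let $\Lambda$ be the set of feasible vectors. It contains $(C,\dots,C)$. The *value* of a profile is

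$$v(x)=\inf_{\lambda\in\Lambda}\lambda\cdot x.$$

We write $v_{\rm on}$ or $v_{\rm off}$ when the class matters.

All distributions in this section have finite support. For a distribution $\mu$ on request sequences, let $\bar x(\mu)$ be the expected profile, and let $h(\mu)$ be the least expected cost of a deterministic algorithm in the class. Randomized algorithms also have expected cost at least $h(\mu)$. Being a minimum of linear functions, $h$ is concave.

**Lemma 1.** *A vector $\lambda\in[0,C]^R$ is feasible if and only if $h(\mu)\le\lambda\cdot\bar x(\mu)+C$ for all $\mu$. In particular, $\Lambda$ is compact and the infimum defining $v$ is attained.*

*Proof.* Necessity follows by taking expectations. In the offline case, sufficiency follows by considering distributions concentrated on one sequence.

In the online case, fix $T$. Consider the finite zero-sum game in which one player chooses a deterministic online algorithm A for sequences of length at most $T$, the other chooses such a sequence $I$, and the first pays $\mathrm A(I)-\lambda\cdot x(I)$. By assumption and the minimax theorem, some randomized online algorithm $\mathrm A_T$ pays at most $C$ against every such $I$.

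Describe $\mathrm A_T$ by the conditional probabilities of its next state, given the requests and states so far, and choose these arbitrarily where they are undefined. There are countably many such probabilities, so they all converge along some subsequence of the $\mathrm A_T$. The cost on a fixed sequence is a polynomial in finitely many of them. Hence, the limit algorithm shows that $\lambda$ is feasible. □

The next lemma states that knowing the profile in advance does not enable an algorithm to beat its value.

**Lemma 2 (Pricing Lemma).** *For every $\varepsilon\in(0,1)$, there is a constant $b$ such that for all algorithms* A *in the class and all profiles $x$,*
$$\mathrm A_W(x)\ge(1-\varepsilon)v(x)-b.$$

*Proof.* We first show that for all A, $x$, $\mu$, and integers $t\ge0$,

$$\mathrm A_W(x)\ \ge\ t\,(h(\mu)-C)-C\,\|(t\bar x(\mu)-x)^+\|-O(\sqrt t),\tag{1}$$

where the hidden constant depends only on $\mu$ and the task system.

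Define an algorithm $\mathrm A'$ in the same class as follows. For each $r$, it passes the first $x_r$ occurrences of $r$ on to A and copies the moves of A. On all other requests, it stays in its current state. The sequence passed on is a prefix of an ordering of $x$. (In the offline case, complete it to such an ordering before running A.) Thus,

$$\mathrm A'(I)\le\mathrm A_W(x)+C\,\|(x(I)-x)^+\|\qquad\text{for all }I.$$

Let $I$ be the concatenation of $t$ independent samples from $\mu$. Conditioned on the other samples, the moves of $\mathrm A'$ on one sample define an algorithm in the class. Starting that algorithm from the initial state adds at most $C$ to its cost. Therefore, $\mathbb E[\mathrm A'(I)]\ge t(h(\mu)-C)$. Each coordinate of $x(I)$ has variance $O(t)$, so $\mathbb E\|x(I)-t\bar x(\mu)\|=O(\sqrt t)$. This proves (1).

Suppose that the lemma fails. Then there are algorithms $\mathrm A^j$ and profiles $x^j$ with values $v_j=v(x^j)$ such that $\mathrm A^j_W(x^j)<(1-\varepsilon)v_j-j$. In particular, $v_j\to\infty$. By passing to a subsequence, we may assume that $x^j/v_j$ converges to some $\xi\in[0,\infty]^R$. Let $R'=\{r\mid\xi_r<\infty\}$, and define

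$$\mathcal B=\{\lambda\in[0,C]^R\mid\lambda_r=0\text{ for }r\notin R'\},$$
$$\mathcal K=\{(\tau\bar x(\mu),\tau g)\mid\tau\ge0,\ \mu\text{ a distribution},\ g\le h(\mu)-C\}.$$

The set $\mathcal K$ is convex because $\bar x$ is linear and $h$ is concave. For $\lambda\in\mathcal B$ and $(y,\gamma)\in\mathcal K$, let

$$\Phi(\lambda;y,\gamma)=\gamma+\sum_{r\in R'}\lambda_r(\xi_r-y_r).$$

If $\lambda\in\mathcal B$ is feasible, then $\Phi(\lambda;0,0)=\lim_j\lambda\cdot x^j/v_j\ge1$. If it is infeasible, then $\sup_{\mathcal K}\Phi=\infty$ by Lemma 1.

Sion's minimax theorem [22] gives $\inf_{\mathcal B}\sup_{\mathcal K}\Phi=\sup_{\mathcal K}\inf_{\mathcal B}\Phi$ whenever $\mathcal B$ is compact and convex, $\mathcal K$ is convex, and $\Phi$ is continuous and affine in each argument. Both sides are therefore at least one. Evaluating the infimum over $\mathcal B$, we obtain $\tau$ and $\mu$ with

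$$\tau(h(\mu)-C)-C\sum_{r\in R'}(\tau\bar x_r(\mu)-\xi_r)^+>1-\varepsilon.$$

Apply (1) to $\mathrm A^j$ and $x^j$ with this $\mu$ and $t=\lfloor\tau v_j\rfloor$, and divide by $v_j$. For large $j$, the coordinates outside $R'$ contribute nothing to the positive part. Hence, $\liminf_j\mathrm A^j_W(x^j)/v_j>1-\varepsilon$, which is a contradiction. □

Different profiles call for different prices, and thereby for different algorithms. To combine them, we use a countable version of the method of Blum and Burch [4].

**Lemma 3.** *Let $\mathrm A_1,\mathrm A_2,\dots$ be randomized online algorithms for a task system that need not be finite. There is a randomized online algorithm* U *such that for every $i$ and $\varepsilon>0$, there is a constant $b$ with $\mathrm U(I)\le(1+\varepsilon)\mathrm A_i(I)+b$ for all $I$.*

*Proof.* The algorithm U simulates the $\mathrm A_i$, and we condition on their random choices. It works in stages $j=1,2,\dots$. In stage $j$, let $\eta=1/((2j+1)C)$, and let $L_i$ be the cost of $\mathrm A_i$ so far in the stage. On each request, U follows one of $\mathrm A_1,\dots,\mathrm A_j$, meaning that it moves to the same state. It follows $\mathrm A_i$ with probability proportional to the weight $e^{-\eta L_i}$.

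Consider one request. Let $q_i$ be the cost of $\mathrm A_i$ on it, and let $q$ be the mean of the $q_i$ under the current probabilities. The probability of $\mathrm A_i$ is then multiplied by at least $e^{-\eta q_i}\ge1-\eta q_i$. Thus, U can maintain the distribution while changing algorithms with probability at most $\eta q$. A change costs at most $C$ extra.

The total weight is multiplied by at most $1-\eta(1-\eta C)q$. It starts at $j$ and is always at least $e^{-\eta m_j}$, where $m_j=\min_{i\le j}L_i$. So the values $q$ in the stage sum to at most $(m_j+(\ln j)/\eta)/(1-\eta C)$, and the expected cost of the stage is at most

$$C+\frac{1+\eta C}{1-\eta C}\Big(m_j+\frac{\ln j}{\eta}\Big)=\Big(1+\frac1j\Big)m_j+b_j,$$

where $b_j$ depends only on $j$ and $C$.

Stage $j$ ends as soon as $m_j\ge j\,b_{j+1}$. Charging $b_{j+1}$ to stage $j$, we bound the total cost by $b_1+\sum_j(1+2/j)m_j$. For $j\ge\max\{i,2/\varepsilon\}$, the $j$th term is at most $1+\varepsilon$ times the cost of $\mathrm A_i$ in stage $j$. The earlier terms sum to at most a constant, since $m_j\le j\,b_{j+1}+C$. □

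**Theorem 1.** *Every finite task system has a best online algorithm. More precisely, there is a randomized online algorithm* U *such that for every $\varepsilon>0$, there is a constant $b$ with*
$$\mathrm U_W(I)\le(1+\varepsilon)\,\mathrm A_W(I)+b$$
*for all sequences $I$ and all randomized online algorithms* A. *In addition, no randomized online algorithm has a smaller competitive ratio than* U.

*Proof.* Consider the online class, and fix $\delta>0$. Each $\lambda^*\in\Lambda$ lies in the open set of those $\lambda$ that satisfy $\lambda^*_r<(1+\delta)\lambda_r$ whenever $\lambda^*_r>0$. By compactness, finitely many of these sets cover $\Lambda$. Hence, there is a finite set $\Lambda_\delta\subseteq\Lambda$ with

$$\min_{\lambda^*\in\Lambda_\delta}\lambda^*\cdot x\le(1+\delta)\,v_{\rm on}(x)\qquad\text{for all }x.$$

For each vector in $\Lambda_1\cup\Lambda_{1/2}\cup\Lambda_{1/3}\cup\cdots$, take an online algorithm that shows its feasibility. Add a sequence of online algorithms whose competitive ratios approach the infimum of all such ratios. Let U be the result of applying Lemma 3 to this countable family. The claim about the competitive ratio follows directly.

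For $\delta=1/n$, the set $\Lambda_\delta$ is finite, so there is a constant $b'$ with

$$\mathrm U(I)\le(1+\delta)^2\,v_{\rm on}(x(I))+b'\qquad\text{for all }I.$$

The right-hand side does not depend on the ordering, so it also bounds $\mathrm U_W(I)$. Now apply Lemma 2 with parameter $\delta$, and choose $n$ large enough that $(1+\delta)^2/(1-\delta)\le1+\varepsilon$. □

The constant $b$ does not depend on A. When applying the theorem, we may therefore choose A after seeing the multiset.

## 5 Worst Orderings

To compare the best online algorithm with OPT, we need orderings that are expensive even for an algorithm that knows the future. For list accessing and paging, number the items or pages such that $x_1\ge x_2\ge\cdots$, pad this sequence with zeros, and let $T_j=\sum_{i>j}x_i$.

For lists, the pairwise accounting behind list factoring suffices.

**Lemma 4.** *For list accessing, $\mathrm{OPT}_W(x)\ge\sum_j j\,x_j$.*

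*Proof.* Order the requests in rounds, where round $t$ accesses each item $j$ with $x_j\ge t$ once. Consider two items $a$ and $a'$ that are accessed in this order in a round. Either $a'$ precedes $a$ at the access to $a$, or $a$ precedes $a'$ at the access to $a'$, or $a'$ passes $a$ between the two accesses. In the last case, the transposition is paid, since $a'$ is not accessed in between.

Thus, each pair accounts for its own unit of cost, and a round with $m$ items costs at least $m+\binom m2=1+2+\dots+m$. Summing over the rounds gives the result. □

For paging, we describe the bound using prices. A *plan* is a pair $(P,Q)$ of disjoint finite sets of pages, together with a number $\alpha$, of one of the following two kinds:

- $|P|=k$, $Q=\emptyset$, and $\alpha=0$.
- $|P|=a\le k-1$, $|P|+|Q|=p\ge k+1$, and $\alpha=\dfrac{p-k}{p-a-1}$.

Plans may use dummy pages, which are never requested. Loading a dummy page means leaving a slot empty. The *price* of a request to page $j$ under a plan is

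$$\lambda(j)=\begin{cases}0&\text{if }j\in P,\\ \alpha&\text{if }j\in Q,\\ 2-\alpha&\text{otherwise.}\end{cases}$$

Let $w(x)$ be the infimum of $\sum_j\lambda(j)x_j$ over all plans. The function $w$ is monotone and superadditive. If $P$ and then $Q$ are filled with the most frequent pages, the total price is $2T_k$ for the first kind and $\alpha T_a+2(1-\alpha)T_p$ for the second. For $a=k-1$, the latter equals $T_{k-1}$.

For a plan of the second kind, $1/k\le\alpha\le1$ and $1-\alpha=(k-a-1)/(|Q|-1)$. Hence, every nonzero price lies in $[1/k,2]$, and every plan satisfies

$$|P|+(1-\alpha)|Q|\le k.\tag{2}$$

By (2), the numbers $(1-\lambda(j))^+\in[0,1]$ sum to at most $k$. It follows that

$$w(x)\ge T_k.\tag{3}$$

**Lemma 5.** *For paging, $\mathrm{OPT}_W(x)\ge w(x)-k$.*

*Proof.* For real $Z\ge0$, define

$$f(Z)=\sum_j\min\{x_j,Z\}-(k-1)Z,\qquad g(Z)=\sum_j\min\{2x_j,Z\}-kZ.$$

We first find a $Z$ with $\min\{f(Z),g(Z)\}\ge w(x)$. We have $f(x_k)=T_{k-1}\ge w(x)$ and $g(2x_k)=2T_k\ge w(x)$. So we are done if $g(x_k)\ge f(x_k)$ or if $f(2x_k)\ge g(2x_k)$.

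Otherwise, by continuity, $f(Z)=g(Z)$ for some $Z$ with $x_k<Z<2x_k$. Let $a\le k-1$ be the number of pages with $x_j>Z$, and let $p\ge k$ be the number of pages with $2x_j>Z$. Then

$$f(Z)=T_a-(k-1-a)Z,\qquad g(Z)=2T_p+(p-k)Z.$$

If $p=k$, the common value is $2T_k\ge w(x)$. If $p>k$, let $\alpha=(p-k)/(p-a-1)$. Since $\alpha(k-1-a)=(1-\alpha)(p-k)$, the common value is

$$\alpha f(Z)+(1-\alpha)g(Z)=\alpha T_a+2(1-\alpha)T_p\ge w(x).$$

If the $Z$ we have found is zero, then $w(x)=0$ and there is nothing to prove. Otherwise, round $Z$ up to an integer. After rounding, $f(Z)\ge w(x)-(k-1)$ and $g(Z)\ge w(x)-k$.

We now construct an ordering with $Z$ rounds, separated by $Z-1$ boundaries. Let

$$m_j=\min\{2x_j,Z\}-\min\{x_j,Z\}=\big(\min\{x_j,Z-x_j\}\big)^+,$$

and choose integers $0\le e_j\le m_j$ with $\sum_je_j=\min\{Z-1,\sum_jm_j\}$. For each $j$, label $e_j$ boundaries with $j$, such that no boundary has two labels and no two consecutive boundaries have the same label. This is possible because $e_j\le\lceil(Z-1)/2\rceil$, and $N$ symbols can be arranged with no equal neighbors whenever none occurs more than $\lceil N/2\rceil$ times. Here, unlabeled boundaries count as distinct symbols.

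Request page $j$ once in each of $\min\{x_j,Z\}$ rounds. Do this such that for every boundary labeled $j$, page $j$ is the last request of the preceding round and is absent from the following round. These two requirements never concern the same round. They can be met since $e_j\le x_j\le Z-e_j$ whenever $e_j>0$. Append any remaining requests after the last round.

Consider the cache at the moment when the last request before a given round is served, or the initial cache if there is no such request. It contains at most $k$ of the pages of that round. If the round follows a boundary labeled $j$, the cache contains $j$, and therefore at most $k-1$ pages of the round. All other pages of the round must be loaded by the end of the round. Thus, every algorithm pays at least

$$\sum_j\min\{x_j,Z\}-kZ+\sum_je_j=\min\{f(Z)-1,\ g(Z)\}\ge w(x)-k.\qquad\square$$

For servers, the Pricing Lemma spares us from ordering arbitrary multisets. It is enough to test the prices on sequences of our own choice.

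**Lemma 6.** *Let $\lambda$ be feasible for the offline $k$-server problem, and let $F\subseteq X$ have more than $k$ points. For $f\in F$, let $\delta_f$ be the distance from $f$ to the nearest other point of $F$. Then*
$$\sum_{f\in F}\frac{\lambda_f}{\delta_f}\ge|F|-k.$$

*Proof.* Fix $Z>0$. For each $f\in F$, create requests to $f$ at the times $\delta_f,2\delta_f,\dots$ up to time $Z$. Let $I$ consist of all these requests, sorted by time.

Suppose that a server serves a request to $f$. If its previous request was to another point, it has traveled at least $\delta_f$ since then. If its previous request was to $f$, at least $\delta_f$ time has passed. If it has no previous request, at least $\delta_f$ time has passed since time zero. The servers have $kZ$ units of time in total, so

$$\sum_{f\in F}\delta_f\lfloor Z/\delta_f\rfloor-kZ\ \le\ \mathrm{OPT}(I)\ \le\ \sum_{f\in F}\lambda_f\lfloor Z/\delta_f\rfloor+C.$$

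Divide by $Z$ and let $Z$ tend to infinity. □

## 6 Algorithm Comparisons

In the following, U denotes the algorithm from Theorem 1 for the problem in question.

### 6.1 List Accessing

**Theorem 2.** *For list accessing with any fixed list length, $\mathrm{WR}_{\mathrm U,\mathrm{OPT}}=1$.*

*Proof.* Given $x$, let A sort the list by decreasing frequency in $x$ and then leave it unchanged. By Lemma 4,
$$\mathrm A_W(x)\le\sum_jj\,x_j+\binom\ell2\le\mathrm{OPT}_W(x)+\binom\ell2.$$
The result follows from Theorem 1. □

For a fixed $\varepsilon$, Lemma 4 also shows that the efficient algorithm of [5], which is $(1+\varepsilon)$-competitive against the best static list, has ratio at most $1+\varepsilon$ to OPT.

The two incomparable algorithms of [17] are both strictly worse than U, already on the list $(a,a')$. On $\langle(a',a,a,a)^n\rangle$, the computations in [17, Lemmas 7 and 9], converted to full costs, give $23n/4$ for BIT and at least $88n/15$ for Randomized-Move-To-Front. On the other hand, $\mathrm{OPT}_W=5n$.

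### 6.2 Paging

We first show that the prices of any plan can be met online. The algorithm is a variant of evicting the *most* recently used page, started from a random cache.

**Lemma 7.** *For every plan, there is a randomized online algorithm whose expected cost, on any sequence and from any initial cache, is at most the total price of the sequence plus $k$.*

*Proof.* For a plan of the first kind, load $P$. Serve a request outside $P$ by loading the page and then restoring $P$, at a cost of at most two.

For a plan of the second kind, the algorithm maintains a page $r\in Q$ and a set $Y\subseteq Q\setminus\{r\}$ of size $k-a-1$. The cache holds $P\cup Y$ and has one further slot, which contains either $r$ or a page outside $P\cup Q$. Initially, $r$ is a fixed page, $Y$ is uniformly random, and $P\cup Y\cup\{r\}$ is loaded at a cost of at most $k$. A request to $j$ is served as follows.

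- If $j\in P$, do nothing.
- If $j\notin P\cup Q$, place $j$ in the further slot.
- If $j\in Q$, first replace $j$ by $r$ in $Y$ in case $j\in Y$. Then set $r=j$ and make the cache equal to $P\cup Y\cup\{r\}$.

The page $r$ is determined by the request sequence. The update of $Y$ applies the transposition of $r$ and $j$, which maps the subsets of $Q\setminus\{r\}$ bijectively to those of $Q\setminus\{j\}$. Hence, $Y$ is always uniformly distributed among the subsets of $Q\setminus\{r\}$ of its size.

Consider a request to $j\in Q$. Whatever the further slot contains, at most one page is loaded. If the slot contains $r$, a load is needed only if $j\notin Y\cup\{r\}$, which has probability at most

$$1-\frac{k-a-1}{|Q|-1}=\alpha.$$

If the slot contains a page outside $P\cup Q$, charge $\alpha$ to the present request and $1-\alpha$ to the latest request outside $P\cup Q$. A request outside $P\cup Q$ costs at most one and is charged in this way at most once, for a total of at most $2-\alpha$. □

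Together, Lemmas 5 and 7 determine the offline cost of the worst ordering up to an additive $k$:

$$|\mathrm{OPT}_W(x)-w(x)|\le k.\tag{4}$$

It remains to find a good plan online. We adapt the lazy leader of [19] such that its overhead depends neither on the number of pages nor on the length of the sequence.

Write the prices of a plan as $\lambda(j)=u_0-u_j$, where $u_0=2-\alpha\in[1,2]$. Then $u_j$ is $2-\alpha$ on $P$, $2-2\alpha$ on $Q$, and zero elsewhere. By (2), the sum of $u_j$ over all pages is at most $2k$.

Let $z$ be an integer vector with one entry $z_0$ and one entry $z_j$ for each non-dummy page, and with finitely many positive entries. The *score* of the plan at $z$ is $u_0z_0-\sum_ju_jz_j$. If $z_j$ counts the requests to $j$ and $z_0$ counts all requests, the score is the total price. The *leader* $L(z)$ is a plan of minimum score.

A leader exists and is easy to find. For given sizes of $P$ and $Q$, it is optimal to fill first $P$ and then $Q$ with the pages that have positive entries, in decreasing order, followed by dummy pages. Let $p_0$ be the maximum of $k+1$ and the number of such pages. For fixed $a$ and $p\ge p_0$, the resulting score is an affine function of $\alpha$, and $\alpha\le1$ is nondecreasing in $p$. At $\alpha=1$, this function equals $z_0-\sum_{j\in P}z_j$, which is at least the best score with $a=k-1$. So only $p\le p_0$ needs to be considered. We break ties by a fixed rule that depends only on $z_0$ and the positive entries. The same computation gives $w(x)$.

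**PMRU** (Perturbed Most-Recently-Used): The algorithm works in stages $i=0,1,\dots$. Stage $i$ has the parameters

$$V=k^44^i,\qquad M=k^32^i,\qquad D=(2k+1)M,\qquad K=k(V+D)+1.$$

It starts with $z=0$ and with independent offsets $\theta_c$, one for each entry of $z$, uniform in $\{0,\dots,M-1\}$. The rounded vector $\tilde z$ is given by $\tilde z_c=z_c-((z_c+\theta_c)\bmod M)$. A request to $j$ is treated as follows.

1. Serve it using the algorithm from Lemma 7 for the plan $L(\tilde z)$. That algorithm is restarted with fresh randomness at the beginning of the stage and whenever the plan changes.
2. If $z_j<K$, increment $z_j$ and $z_0$. In this case, the request is said to be *counted*.
3. End the stage if the profile $y$ of all its requests satisfies $w(y)>V$.

A page that has not been requested has $\tilde z_j\le0$, so its offset need not be drawn until its first request. The time per request is polynomial in $k$ and the number of requests so far.

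**Lemma 8.** *If the requests of stage $i$ have profile $y$, the expected cost of* PMRU *in the stage is at most $w(y)+O(k^42^i)$.*

*Proof.* The stages and the vector $z$ do not depend on the random choices. Let $\rho$ be any vector with entries in $\{0,\dots,M-1\}$. Subtracting $\rho$ from $z$ changes the score of a plan by

$$-u_0\rho_0+\sum_ju_j\rho_j\ \in\ [-2\rho_0,\ -\rho_0+2kM].\tag{5}$$

This interval has length at most $D$ and is the same for all plans.

Before any request of the stage, the least score at $z$ is at most $V$. By (5), the plan $L(\tilde z)$ has score at most $V+D$ at $z$. Nonzero prices are at least $1/k$, and $K/k>V+D$. Hence, this plan gives price zero to every page with $z_j=K$. So requests that are not counted have price zero, and they do not change the plan.

Let $j_1,\dots,j_N$ be the counted requests. At most $kK$ of them are to the $k$ most frequent pages of the stage. By (3), at most $V+1$ are to other pages. Thus, $N\le kK+V+1$.

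Let $z^t$ be the vector $z$ after $t$ counted requests, and let $\lambda[z]$ denote the prices of $L(z)$. Since $z^t$ arises from $z^{t-1}$ by two increments, $\tilde z^t\ne\tilde z^{t-1}$ with probability at most $2/M$. Moreover, $\tilde z^t$ has the same distribution as $z^t-\theta$. Prices are at most two, so

$$\mathbb E\sum_{t=1}^N\lambda[\tilde z^{t-1}](j_t)\ \le\ \frac{4N}M+\mathbb E\sum_{t=1}^N\lambda[z^t-\theta](j_t).$$

Fix $\theta$, and let $m_t$ be the least score at $z^t-\theta$. The plan $L(z^t-\theta)$ has score at least $m_{t-1}$ at $z^{t-1}-\theta$. Therefore, $\lambda[z^t-\theta](j_t)\le m_t-m_{t-1}$. The last sum above is thus at most $m_N-m_0$, which by (5) is at most $w(y)+D$.

The expected number of changes of plan is at most $2N/M$. Conditioning on the offsets and applying Lemma 7 between changes, we bound the expected cost of the stage by

$$w(y)+D+\frac{4N}M+k\Big(1+\frac{2N}M\Big).$$

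Since $N=O(k^2V+k^3M)$, the terms after $w(y)$ sum to $O(kM+k^3V/M+k^4)=O(k^42^i)$. □

**Theorem 3.** *For paging with cache size $k$ and any finite or countable set of pages,*
$$\mathrm{PMRU}_W(I)\le\mathrm{OPT}_W(I)+O\Big(k^2\sqrt{\mathrm{OPT}_W(I)}+k^4\Big),$$
*where the hidden constant is absolute. In particular, if there are more than $k$ pages, $\mathrm{WR}_{\mathrm{PMRU},\mathrm{OPT}}=1$.*

*Proof.* Consider any ordering of $I$, let $x$ be the profile, and let $i$ be the last stage. By Lemma 8 and the superadditivity of $w$, the expected cost is at most $w(x)+O(k^42^i)$. If $i\ge1$, then stage $i-1$ was completed, so $w(x)>k^44^{i-1}$ and $k^42^i<2k^2\sqrt{w(x)}$. The bound now follows from Lemma 5. □

**Corollary 1.** *Assume that there are more than $k$ pages. Then* PMRU *is at least as good as every online or offline paging algorithm, and $\mathrm{WR}_{\mathrm A,\mathrm{PMRU}}\ge k$ for every deterministic online algorithm* A. *Furthermore, there is a randomized online algorithm with relative worst order ratio one to* OPT *and competitive ratio $H_k$.*

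*Proof.* The first claim follows from $\mathrm A_W(I)\ge\mathrm{OPT}_W(I)$. For the second, use $k+1$ pages and always request one that is not in the cache of A. Then $\mathrm A(I)\ge|I|$. The plan with $P=\emptyset$ and these pages as $Q$ shows that $w(x(I))\le|I|/k$, so $\mathrm{PMRU}_W(I)\le|I|/k+o(|I|)$. For the last claim, use Lemma 3 to combine PMRU with the $H_k$-competitive algorithm of [20]. □

For $k\ge2$, PMRU is thus strictly better than LRU, RLRU, and LRU-2. We next show that the square root in Theorem 3 cannot be avoided.

**Theorem 4.** *Fix $k\ge2$ and an infinite set of pages. For every randomized online paging algorithm* A, *there are sequences $I$ with $\mathrm{OPT}_W(I)$ arbitrarily large and*
$$\mathrm A(I)\ge\mathrm{OPT}_W(I)+\Omega\Big(\sqrt{\mathrm{OPT}_W(I)}\Big).$$

*Proof.* Fix a set $G$ of $k$ pages. Let $I$ consist of $t$ rounds, each requesting a new page outside $G$ and then a uniformly random page of $G$. Note that $t\le\mathrm{OPT}_W(I)\le2t$.

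Every new page must be loaded. When it is served, some page of $G$ is missing from the cache, and this page is requested next with probability $1/k$. Hence, $\mathbb E[\mathrm A(I)]\ge t+t/k$.

Let $m$ be the number of requests to the least frequent page of $G$. Taking the other $k-1$ pages of $G$ as $P$, we get $\mathrm{OPT}_W(I)\le t+m+k$ from (4). We always have $m\le t/k$, and the central limit theorem gives $m\le t/k-\sqrt t$ with probability bounded away from zero for large $t$. Therefore, $\mathbb E[\mathrm A(I)-\mathrm{OPT}_W(I)]=\Omega(\sqrt t)$. □

### 6.3 The $k$-Server Problem

We turn offline prices into a random placement of the servers. The filtering step below is that of Charikar, Guha, Tardos, and Shmoys [14] for the $k$-median problem, and the rounding by means of a matching follows Charikar and Li [15]. Lemma 6 takes the place of their linear program.

**Theorem 5.** *For the $k$-server problem on any finite metric space, $c_u(\mathrm U,\mathrm{OPT})\le8$.*

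*Proof.* Let $\lambda$ be feasible for the offline class. We construct a random nonempty set $G$ of at most $k$ points such that

$$\mathbb E[d(j,G)]\le4\lambda_j\qquad\text{for all }j\in X.\tag{6}$$

Start with $F=\emptyset$. Consider the points in order of nondecreasing price, and add $j$ to $F$ if $d(j,f)>2\lambda_j$ for all $f$ already in $F$. In the end, every point $j$ has an $f\in F$ with $d(j,f)\le2\lambda_j$ and $\lambda_f\le\lambda_j$. If $|F|\le k$, we can take $G=F$.

Otherwise, define $\delta_f$ as in Lemma 6, and let $q_f=\lambda_f/\delta_f$. Distinct points $f,f'\in F$ are at distance more than $2\max\{\lambda_f,\lambda_{f'}\}$, so $q_f<1/2$. By Lemma 6, $\sum_fq_f\ge|F|-k$.

Repeatedly match the two closest unmatched points of $F$, until at most one is left. Consider $f\in F$ and a nearest neighbor $f'$ of $f$ in $F$. At least one of them is matched, and the first pair containing either of them has length at most $\delta_f$. Both points of that pair are therefore within distance $2\delta_f$ of $f$.

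Place half-open intervals of lengths $q_f$ consecutively on the real line, with the intervals of matched points next to each other. Choose $\theta$ uniformly in $[0,1)$, and delete $f$ if its interval contains a point of $\theta+\mathbb Z$. Let $G$ be the set of remaining points.

At least $\lfloor\sum_fq_f\rfloor\ge|F|-k$ points are deleted, so $|G|\le k$. The intervals of a matched pair have total length less than one, so at least one point of each pair remains. Since $f$ is deleted with probability $q_f$,

$$\mathbb E[d(f,G)]\le2\delta_fq_f=2\lambda_f.$$

Now (6) follows from the triangle inequality.

Given a profile $x$, choose $\lambda$ with $\lambda\cdot x=v_{\rm off}(x)$. Let A be the online algorithm that places servers on $G$ and serves each request by a round trip from the nearest point of $G$. By (6),

$$\mathrm A_W(x)\le8\,v_{\rm off}(x)+k\operatorname{diam}(X).$$

Apply Theorem 1 to A, and apply Lemma 2, for the offline class, to OPT. For every $\varepsilon\in(0,1)$, this gives a constant $b$, independent of $x$, with

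$$\mathrm U_W(x)\le8\,\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}_W(x)+b.\qquad\square$$

Finally, we show that the ratios above reflect the structure of the individual problems and are not automatic consequences of the measure.

**Theorem 6.** *For two servers on the points $0$, $2$, and $5$ of the real line, every randomized online algorithm* A *has $\mathrm{WR}_{\mathrm A,\mathrm{OPT}}\ge6/5$. For every integer $m\ge1$, there is a finite metrical task system in which every randomized online algorithm* A *has $\mathrm{WR}_{\mathrm A,\mathrm{OPT}}\ge m/2$.*

*Proof.* For the first claim, split a sequence at its requests to 5, and consider an offline algorithm that normally keeps its servers at 0 and 5. In a part with $g$ requests to 2, it either makes $g$ round trips from 0, or moves the server from 5 to 2 for the duration of the part. This costs $\min\{4g,6\}\le2g+2$. Hence, $\mathrm{OPT}_W(I)$ is at most twice the number of requests to 2 and 5, plus a constant.

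Let $I$ consist of $t$ independent blocks $\langle(2,0)^g,5\rangle$, where $\Pr[g>i]=3^{-i}$ for integers $i\ge0$. Since $\mathbb E[g]=3/2$, we have $\mathbb E[\mathrm{OPT}_W(I)]\le5t+O(1)$.

Charge A the amount 4 whenever a server arrives at 0, and 6 whenever a server arrives at 5. Each arrival at or departure from 0 crosses the segment $[0,2]$, and each arrival at or departure from 5 crosses $[2,5]$. At each of the two points, the numbers of arrivals and departures differ by at most two. Thus, the total charge exceeds the cost by at most a constant.

Let $\beta$ be the infimum, over all online algorithms and histories, of the expected charge from the moment a request to 2 is served until the end of its block. At that moment, 0 or 5 is unoccupied. If 5 is unoccupied, a charge of 6 follows. If 0 is unoccupied, a charge of 4 follows, and with probability $1/3$ the block has another request to 2. So $\beta\ge\min\{6,\,4+\beta/3\}$, which gives $\beta\ge6$. Therefore, $\mathbb E[\mathrm A(I)]\ge6t-O(1)$, and the first claim follows.

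For the second claim, take $2m$ possible requests. The states are the sets of $m$ requests, all at distance one from each other, and a request must be served in a state that contains it. Then $\mathrm{OPT}_W(I)\le\lceil|I|/m\rceil$. On independent uniformly random requests, every online algorithm pays at least $1/2$ per request in expectation. □

## 7 Open Problems

The supremum of $\mathrm{WR}_{\mathrm U,\mathrm{OPT}}$ over all $k$ and all finite metric spaces lies between $6/5$ and $8$. What is its value, and for which metric spaces is the ratio one?

Theorem 1 relies on compactness and gives no useful bound on the additive constant. It would be interesting to obtain polynomial bounds and efficient algorithms for more problems, as we have done for paging. We also do not know whether the $k$-server problem has a best online algorithm on every bounded infinite metric space.

Our answer to the question from [11] uses randomization, and by Corollary 1 no deterministic algorithm can match it when $k\ge2$. We leave open whether some deterministic paging algorithm is better than both RLRU and LRU-2.
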